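# Two-Unicast Two-Hop MIMO Interference Network over $\mathbb F_p$: The Order of the Capacity Gap for Diagonalizable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noiseless $2\times2\times2$ interference channel over $\mathbb F_p$ with $m$ inputs and outputs per node and with invertible links and hops. Hong and Caire came within $\log p$ of the cut-set bound when each of the two cross-ratio matrices has distinct eigenvalues. For every channel whose cross-ratio matrices are diagonalizable over the algebraic closure, we determine the gap between the sum-capacity and the cut-set bound up to absolute constant factors, uniformly in $p$ and $m$. Arbitrary nonlinear codes are allowed. The gap is governed by the multiplicities with which integer polynomials vanish modulo $p$ at the two spectra. For random eigenvalues in a large prime field, the $\log p$ largest mismatches of eigenvalue multiplicities add in quadrature.

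## I. Introduction

The $2\times2\times2$ interference channel (IC) is the basic example of a network with several flows and several hops. Generic Gaussian channels meet the cut-set bound in degrees of freedom, by aligned interference neutralization [1] or aligned network diagonalization [2]. Converses below the cut-set bound are known when the relays are restricted to be linear [3], and when the links are rank deficient [4].

Hong and Caire [5], [6] studied this network over finite fields. They considered scalar channels over $\mathbb F_{p^m}$, time-varying channels over $\mathbb F_p$, and general $m\times m$ MIMO channels over $\mathbb F_p$. In each model they achieve $(2m-1)\log p$, against a cut-set bound of $2m\log p$, if each hop has a cross-ratio matrix with distinct eigenvalues. We ask how far this can be improved. We know of no published bound on the Shannon capacity of these channels below the cut-set bound. Sumset inequalities have given converses for the one-hop IC [7] and, recently, for a finite-field computation problem that also depends on a cross-ratio [8].

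**Our Contribution:** Suppose that the links and hops are invertible and that the cross-ratio matrices are diagonalizable, with eigenvalues $\gamma_1,\dots,\gamma_m$ and $\gamma'_1,\dots,\gamma'_m$. This includes every channel for which [5] proves its rate. We show that, up to absolute constant factors,
$$2m\log p-C_{\rm sum}\ \asymp\ \log p\cdot\sup_P\frac{\bigl|\sum_i e_P(\gamma_i)-\sum_i e_P(\gamma_i')\bigr|}{h(P)}.$$
Here $P$ runs over irreducible integer polynomials, $h(P)$ is the degree plus the logarithmic Mahler measure, and $e_P(\lambda)$ is the multiplicity of $P$ at $\lambda$ as defined in Section II.

The loss of $\log p$ in [5] is therefore of optimal order whenever at least $\log p$ eigenvalues of one hop are not shared by the other. For $2m$ random distinct eigenvalues in $\mathbb F_p$, with $p$ large, the optimal loss has order $\min\{\log p,\sqrt{m\log p}\}$. Counting zeros without multiplicity can miss the gap by an unbounded factor. We do not optimize the constants or treat nontrivial Jordan blocks.

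The supremum is an arithmetic analogue of an inverse Seshadri constant [9]. Lemmas 2 and 3 are elementary constant-factor analogues of the arithmetic Nakai–Moishezon theorem [10] and of the duality between divisors and movable curves [11]. Our scheme combines the diagonalization in [5] with linear binning [12] and the number-field boxes used for sums of dilates [13]. Our converse uses the entropic Balog–Szemerédi–Gowers construction [14] and the minimization and fibring method of [15]. Raghavan [16] used that method to control iterated sums, and Li and Özgür [17] gave related growth arguments for subspaces.

## II. Multiplicities of Integer Polynomials

Logarithms are binary, $L=\log p$, and $\mathbb K$ is the algebraic closure of $\mathbb F_p$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. *Irreducible* refers to the ring $\mathbb Z[x]$, so the constant $p$ is irreducible. We identify irreducibles that differ by a sign. Norms of polynomials are norms of coefficient vectors.

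**Definition 1.** A nonzero $P=a\prod_j(x-\alpha_j)\in\mathbb Z[x]$ has Mahler measure $M(P)=|a|\prod_j\max(1,|\alpha_j|)$ and *height* $h(P)=\deg P+\log M(P)$. For $\lambda\in\mathbb K$, let
$$\mathfrak m_\lambda=\{Q\in\mathbb Z[x]:Q(\lambda)=0\}=(p,\pi_\lambda),$$
where $\pi_\lambda$ is a monic lift of the minimal polynomial of $\lambda$. The *multiplicity* $e_P(\lambda)$ is the largest $e$ with $P\in\mathfrak m_\lambda^e$. Put $z_P=\min(e_P,1)$ and $e_P^-=e_P-z_P$. ◊

The height is additive, and $M(P)\le\|P\|_2\le\|P\|_1\le2^{h(P)}$. The constant $p$ has $h(p)=L$ and $e_p\equiv1$.

The local ring at $\mathfrak m_\lambda$ is regular of dimension two. We use these standard consequences:

- $e_{PQ}=e_P+e_Q$.
- The colength of $\mathfrak m_\lambda^j$ is $j(j+1)/2$.
- The colength of $\mathfrak m_\lambda^j+(P)$ is at most $je_P(\lambda)$, and the difference is bounded as $j\to\infty$.
- The local colength of $(P,Q)$ is at least $e_P(\lambda)e_Q(\lambda)$.

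**Definition 2.** A *weight* is a finitely supported, Frobenius-invariant function $\mathbb K\to\mathbb R$. Put $\langle u,v\rangle=L\sum_{\lambda\in\mathbb K}u(\lambda)v(\lambda)$. A weight $w$ is *balanced* if $\langle w,1\rangle=0$. A weight $\mu\ge0$ is *admissible* if $\langle\mu,e_P\rangle\le h(P)$ for all irreducible $P$, and hence for all $P\ne0$. For balanced $w$, define
$$\sigma=\sup_{P\text{ irred.}}\frac{|\langle w,e_P\rangle|}{h(P)},\qquad \sigma_0=\sup_{P\text{ irred.}}\frac{|\langle w,z_P\rangle|}{h(P)},\qquad\Theta=\sup_{\mu\text{ admissible}}\langle|w|,\mu\rangle.\quad◊$$

Taking $P=p$ shows that an admissible weight has $\sum_\lambda\mu(\lambda)\le1$.

**Lemma 1.** Distinct irreducibles satisfy $\langle e_P,e_Q\rangle\le h(P)h(Q)$. For irreducible $P$, the weight $e_P^-/(3h(P))$ is admissible.

*Proof.* If $P$ is irreducible and nonconstant and $P\nmid Q$, then
$$\langle e_P,e_Q\rangle\le\log|\mathbb Z[x]/(P,Q)|\le\log|\mathrm{Res}(P,Q)|\le h(P)h(Q).$$
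Two distinct constant primes pair to zero, and a constant prime has $e_P^-=0$. It remains to bound $\langle e_P^-,e_P\rangle$ for nonconstant $P$. Take $Q=P'$ above, and use $e_{P'}\ge e_P^-$ and $h(P')\le3h(P)$. ∎

**Lemma 2.** Let $\mu$ be admissible, and let $S'\subset\mathbb K$ be a finite Frobenius-invariant set on which $\mu=0$. For every integer $k\ge\max(L,|S'|)$ there is a monic $P\in\mathbb Z[x]$ of degree $D\asymp k$ such that:

- $e_P\ge\lfloor k\mu\rfloor$, and $e_P=0$ on $S'$;
- $P$ is irreducible modulo 2 or modulo 3;
- all complex roots of $P$ have modulus at most 4, so that $h(P)\lesssim k$.

*Proof.* Put $\nu=\lfloor k\mu\rfloor$ and $I=\bigcap_\lambda\mathfrak m_\lambda^{\nu(\lambda)}$. The ideal $I$ contains a monic polynomial of degree $\sum\nu(\lambda)\le k$. A subscript ${<}j$ restricts to degrees less than $j$.

*One small element of $I$.* Suppose that $\nu\ne0$, and let $s=\langle\nu,\nu\rangle^{1/2}\ge1$. Then $|\mathbb Z[x]/I|\le2^{s^2}$. Apply the pigeonhole principle to polynomials of degree less than $s'=\lfloor s\rfloor+1$ with coefficients in $[0,2^{s'})$. This gives a nonzero $P_0\in I$ with $h(P_0)\le3s'\le6s$. By admissibility, $s^2\le\langle\nu,e_{P_0}\rangle\le6ks$, so $h(P_0)\le36k$. If $\nu=0$, take $P_0=1$.

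Write $P_0=cF_1\cdots F_r$, where $c\in\mathbb Z$ and $F_j$ is irreducible of degree $f_j\ge1$.

*Avoiding a factor.* Fix $F=F_j$ and $f=f_j$. The lattice $F\,\mathbb Z[x]_{<k}$ is primitive in $\mathbb Z[x]_{<f+k}$. Its determinant is at least $M(F)^k$ by Gram–Schmidt, since $\|FG\|_2\ge M(F)$ for every real monic $G$.

Project orthogonally away from the span of this lattice. The image of $\mathbb Z[x]_{<f+k}$ has rank $f$ and determinant at most $M(F)^{-k}$. Since $\mathbb Z[x]_{<k}$ maps onto $\mathbb Z[x]/I$, the image of $I_{<f+k}$ has index
$$|\mathbb Z[x]/(I+(F))|\le2^{\langle\nu,e_F\rangle}\le2^{kf}M(F)^k$$
in it. By Minkowski's theorem, some $g_j\in I_{<f+k}$ has a nonzero projection $\rho_j$ with $\|\rho_j\|_2\le\sqrt f\,2^k$. In particular, $F_j\nmid g_j$.

*Covering.* Put $G_j=F_1\cdots F_j$ and $V_j=(G_j\mathbb R[x])_{<73k}$. The polynomials $x^iG_{j-1}g_j$, for $0\le i<f_j$, lie in $I_{<73k}$ and form a basis of $V_{j-1}/V_j$. Modulo $V_j$ they equal the polynomials $x^iG_{j-1}\rho_j$, which have norm $2^{O(k)}$. The space $V_r$ has a basis of polynomials $x^iP_0\in I$, also of norm $2^{O(k)}$. Rounding coordinates successively along $V_0\supset\dots\supset V_r$ shows that every point of $\mathbb R[x]_{<73k}$ is within $2^{O(k)}$ of $I_{<73k}$.

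*Choice of $P$.* Take $l_0\in\{2,3\}\setminus\{p\}$. Let $P_1$ be monic of degree $D>73k$, irreducible modulo $l_0$, with coefficients in $\{0,1,2\}$. The ideal $J=I\cap\bigcap_{\lambda\in S'}\mathfrak m_\lambda$ has $p$-power index and contains a monic polynomial of degree at most $2k$. By the Chinese remainder theorem, there is $E\in\mathbb Z[x]_{<73k}$ such that $P=P_1+l_0E$ lies in $I$ and equals 1 on $S'$.

Reducing $E$ modulo $pI_{<73k}\subset J$ makes $\|E\|_1\le p\,2^{O(k)}=2^{O(k)}$, independently of $D$. If $D$ is a large enough constant multiple of $k$, then $|x|^D>|P(x)-x^D|$ for $|x|\ge4$. ∎

**Lemma 3.** For balanced $w$ we have $\sigma\asymp\sigma_0+\Theta$. Moreover, there are finitely many balanced weights $v_i$, irreducibles $P_i$ and reals $a_i\ge0$ such that
$$w=\sum_iv_i,\qquad|w|=\sum_i|v_i|,\qquad|v_i|\le a_ie_{P_i},\tag{1}$$
and $\sum_ia_ih(P_i)\lesssim\sigma$.

*Proof.* Assume $w\ne0$. Lemma 1 gives $\langle|w|,e_P^-\rangle\le3\Theta h(P)$, so $|\sigma-\sigma_0|\le3\Theta$.

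Let $\mu$ be admissible and supported where $w>0$. Lemma 2 with $S'=\{w<0\}$ gives $\langle w,\lfloor k\mu\rfloor\rangle\lesssim k\sigma$. Let $k\to\infty$, and repeat with $-w$. This proves $\Theta\lesssim\sigma$, and with it the first claim.

Consider the nonnegative weights on the support of $w$ that are bounded above by a finite sum $\sum a_ie_{P_i}$ with $a_i\ge0$ and $\sum a_ih(P_i)\le1$. They form a downward closed convex set. Its nonnegative polar consists of the admissible weights on that support. The bipolar theorem therefore gives distinct irreducibles $P_i$ with
$$|w|\le\sum_ia_ie_{P_i},\qquad\sum_ia_ih(P_i)\le2\Theta.$$
Split $w=\sum w_i$ pointwise in proportion to $a_ie_{P_i}$. By Lemma 1, the imbalance
$$b_i=\langle w_i,1\rangle=\langle w,z_{P_i}\rangle-\sum_{j\ne i}\langle w_j,z_{P_i}\rangle$$
satisfies $|b_i|\le(\sigma_0+2\Theta)h(P_i)$.

Restrict $w_i$ to the points where it has the sign of $b_i$, and scale it down to a weight $u_i$ with $\langle u_i,1\rangle=b_i$. The weights $v_i=w_i-u_i$ and $v_0=\sum u_i$ are balanced and agree in sign with $w$.

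For irreducible $Q$, the terms with $P_i\ne Q$ contribute at most $2\Theta h(Q)$ to $\langle|v_0|,e_Q\rangle$. A term with $P_i=Q$ contributes at most $|b_i|+\langle|w|,e_Q^-\rangle$. Hence $|v_0|/(\sigma_0+7\Theta)$ is admissible. Lemma 2 with large $k$ gives an irreducible $P_0$ with $|v_0|\le a_0e_{P_0}$ and $a_0h(P_0)\lesssim\sigma$. ∎

## III. Two-Unicast Two-Hop MIMO IC over $\mathbb F_p$

The sources send $X_1,X_2$. The relays receive $Y_1,Y_2$ and send $X_3,X_4$. The destinations receive $Y_3,Y_4$. All signals lie in $\mathbb F_p^m$, and
$$\begin{bmatrix}Y_1\\Y_2\end{bmatrix}=\begin{bmatrix}\mathbf Q_{11}&\mathbf Q_{12}\\\mathbf Q_{21}&\mathbf Q_{22}\end{bmatrix}\begin{bmatrix}X_1\\X_2\end{bmatrix},\qquad\begin{bmatrix}Y_3\\Y_4\end{bmatrix}=\begin{bmatrix}\mathbf Q_{33}&\mathbf Q_{34}\\\mathbf Q_{43}&\mathbf Q_{44}\end{bmatrix}\begin{bmatrix}X_3\\X_4\end{bmatrix}.$$
The eight links and the two hop matrices are invertible and known to all nodes. The blocks $\mathbf S_{ij}$ of the inverse of the second hop are then invertible too. As in [5], the *cross-ratio matrices* are
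$$\Gamma=\mathbf Q_{11}^{-1}\mathbf Q_{12}\mathbf Q_{22}^{-1}\mathbf Q_{21},\qquad\Gamma'=\mathbf S_{11}^{-1}\mathbf S_{12}\mathbf S_{22}^{-1}\mathbf S_{21}.$$
Neither has 0 or 1 as an eigenvalue. After changes of basis at the nodes, the network reads
$$Y_1=X_1+\Gamma X_2,\quad Y_2=X_1+X_2,\quad X_3=Y_3+\Gamma'Y_4,\quad X_4=Y_3+Y_4.\tag{2}$$
It thus depends only on the $\mathbb Z[x]$-modules $\mathcal M$ and $\mathcal M'$ in which $x$ acts on $\mathbb F_p^m$ as $\Gamma$ and $\Gamma'$.

Source $i$ has a uniform message for destination $i$, and the messages are independent. Each node may apply any function to its whole block. This includes causal relaying, and pipelining makes any such code causal with a negligible loss of rate. Let $C_{\rm sum}$ be the sum-capacity for vanishing average error, and put
$$\Delta=2m\log p-C_{\rm sum}.$$
Let $w(\lambda)$ be the number of eigenvalues of $\Gamma$ equal to $\lambda$, minus the same number for $\Gamma'$. This is a balanced weight.

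**Theorem 1.** If $\Gamma$ and $\Gamma'$ are diagonalizable over $\mathbb K$, then
$$\Delta\ \asymp\ \sigma=\sup_{P\text{ irred.}}\frac{|\langle w,e_P\rangle|}{h(P)}.$$
The constants are independent of $p$, $m$ and the channel.

*Proof.* See Sections III-A and III-B. ∎

The hypothesis holds for all scalar channels over $\mathbb F_{p^m}$ and all diagonal (symbol-extended) channels in our model. We keep it from now on.

**Corollary 1.** We have $\|w\|_\infty\lesssim\Delta\lesssim\|w\|_\infty\log p$. If each of $\Gamma,\Gamma'$ has distinct eigenvalues, and $r$ eigenvalues of $\Gamma$ are not eigenvalues of $\Gamma'$, then $\min(r,\log p)\lesssim\Delta\lesssim\log p$.

*Proof.* Lemma 1 gives $\langle1,e_P\rangle\le Lh(P)$ for irreducible $P\ne p$, while $\langle w,e_p\rangle=0$. This proves the upper bounds. It also shows that $1_S/\max(L,|S|)$ is admissible for every finite invariant set $S$. For the lower bounds, use $\Theta\lesssim\sigma$, and take $S$ to be one Frobenius orbit or the set $\{w>0\}$. ∎

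**Corollary 2.** Draw $\lambda_1,\dots,\lambda_r$ uniformly without replacement from $\mathbb F_p\setminus\{0,1\}$. The following holds with probability tending to 1 as $p\to\infty$, uniformly in $r$. Every diagonalizable channel whose weight $w$ is supported on these points, with $|w(\lambda_1)|\ge\dots\ge|w(\lambda_r)|$, satisfies
$$\Delta^2\asymp\log p\sum_{i\le\min(r,\log p)}w(\lambda_i)^2.$$

*Proof.* Let $S=\{\lambda_i:i\le L\}$. For an integer $1\le k\le L+1$, at most $2^{6k^2}$ polynomials have height at most $k$. A nonconstant irreducible one has at least $j$ zeros in $S$ with probability at most $(Lk/(p-2))^j\le p^{-j/2}$, for large $p$.

Take $j=\lceil24k^2/L\rceil$ and a union bound. Outside an event of probability at most $(L+1)p^{-1/4}$, all irreducibles satisfy
$$\langle1_S,z_P\rangle\lesssim h(P)^2.\tag{3}$$
For $h(P)\ge L$ this holds simply because $|S|\le L$.

Since $e_P^2\le z_P+2e_Pe_P^-$, Lemma 1 and (3) give $\langle e_P1_S,e_P\rangle\lesssim h(P)^2$. Assume $w\ne0$ and put $\omega=\langle w1_S,w\rangle^{1/2}$. By Cauchy–Schwarz,
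$$\langle|w|1_S,e_P\rangle\lesssim\omega\,h(P).$$
So a constant multiple of $|w|1_S/\omega$ is admissible, and $\sigma\gtrsim\Theta\gtrsim\omega$.

Outside $S$ we have $|w|\lesssim\omega/L$. These points contribute $O(\omega h(P))$ for $P\ne p$, and $\langle w,e_p\rangle=0$. Hence $\sigma\lesssim\omega$. ∎

**Remark 1.** Multiplicities cannot be dropped from Theorem 1. In Corollary 2, take $w(\lambda_{2i-1})=-w(\lambda_{2i})=\lceil\sqrt{L/i}\rceil$ for $i\le L/2$. Then $\Delta\asymp L\sqrt{\log L}$. Any $j$ points carry total absolute weight $O(\sqrt{Lj})$, so (3) gives $\sigma_0\lesssim L$. Counting zeros alone therefore loses a factor of order at least $\sqrt{\log\log p}$. ◊

### A. Proof of Theorem 1: Achievable scheme

We show that every decomposition (1) gives
$$\Delta\le2\sum_ia_ih(P_i).\tag{4}$$
Lemma 3 then yields $\Delta\lesssim\sigma$.

For fixed $P_i$, the solutions of (1) form a rational polyhedron, so we may take the $a_i$ and $v_i$ rational. Grouping channel uses makes them integers. Since $\mathcal M$ and $\mathcal M'$ are semisimple, the network splits into parallel networks. There is one for each $v_i$, and one with $\Gamma=\Gamma'$ on which forwarding loses nothing.

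It therefore suffices to prove $\Delta\le2ah(P)$ when $P$ is irreducible, $a$ is an integer, and each $\lambda$ occurs at most $ae_P(\lambda)$ times in each spectrum.

*1) Signal sets.* If $P=p$, let $\mathcal A=\mathbb F_p[x]$ and $\alpha=x$. Otherwise let $\alpha$ be a root of $P$, let $\mathcal O$ be the ring of integers of $\mathbb Q(\alpha)$, and let $\mathcal A=\mathcal O[\alpha]$. In both cases
$$\dim_{\mathbb F_p(\lambda)}\mathcal A/\mathfrak m_\lambda\mathcal A=e_P(\lambda).\tag{5}$$
Indeed, $\mathcal A$ is a finite module of rank one over $\mathbb Z[x]/(P)$, so the length of $\mathcal A/\mathfrak m_\lambda^j\mathcal A$ differs from $je_P(\lambda)$ by a bounded amount. As $\mathcal A$ is a Dedekind domain, this length is $j$ times the left side of (5).

By (5) and the Chinese remainder theorem, there are surjective $\mathbb Z[x]$-module maps
$$\varphi:\mathcal A^a\to\mathcal M,\qquad\varphi':\mathcal A^a\to\mathcal M'.$$
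Both factor through $(\mathcal A/\mathfrak a)^a$ for some ideal $\mathfrak a$ of finite index.

We choose finite sets $\mathcal E\subset\mathcal E^+\subset\mathcal A$, depending on a large integer $\tau$.

- For $P=p$, they consist of the polynomials of degree less than $\tau$ and at most $\tau$, respectively.
- Otherwise put $\mathfrak b=\mathcal O+\alpha\mathcal O$, and fix $j$ such that $\mathfrak b^j$ maps onto $\mathcal A/\mathfrak a$. With $\iota$ running over all embeddings into $\mathbb C$, put
$$\mathcal E=\{y\in\mathfrak b^j:|\iota y|\le\tau\ \ \forall\iota\},\qquad\mathcal E^+=\{y\in\mathfrak b^{j+1}:|\iota y|\le2\tau\max(1,|\iota\alpha|)\ \ \forall\iota\}.$$
By Gauss's lemma, $[\mathfrak b^{j+1}:\mathfrak b^j]$ is the absolute value of the leading coefficient of $P$.

In both cases $\mathcal E^+$ contains $\mathcal E+\mathcal E$ and $\mathcal E+\alpha\mathcal E$. As $\tau\to\infty$, we have $|\mathcal E^+|/|\mathcal E|\to2^{h(P)}$, and $\mathcal E^+$ equidistributes modulo $\mathfrak a$. So the largest fibre of $\varphi$ or $\varphi'$ on $(\mathcal E^+)^a$ has size
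$$\beta=(1+o(1))|\mathcal E^+|^a/|\mathcal M|.$$

*2) Encoding at the sources.* Fix a maximal ideal $\mathfrak l$ of $\mathcal A$ modulo which the elements of $\mathcal E^+$ are distinct. For block length $n$, draw a uniform matrix $\mathbf H$ over $\mathcal A/\mathfrak l$ with $an$ columns. Give it the least number of rows for which the number $\Omega$ of syndromes is at least $n\beta^n$.

Let $\mathbf u_1,\mathbf u_2$ be independent and uniform on $\mathcal E^{an}$. For the moment, reveal $\mathbf H$ and the syndromes $\mathbf s_i=\mathbf H\mathbf u_i$ to all nodes. Source $i$ sends $\varphi(\mathbf u_i)$, applying $\varphi$ in each channel use.

*3) Relaying operations.* Relay 1 observes $\varphi(\mathbf u_1+\alpha\mathbf u_2)$ and knows the syndrome $\mathbf s_1+\alpha\mathbf s_2$. At most $\beta^n$ vectors of $(\mathcal E^+)^{an}$ match its observation, and each wrong one matches the syndrome with probability $1/\Omega$. So it decodes $\mathbf u_1+\alpha\mathbf u_2$ with error probability at most $1/n$. It sends $\varphi'(\mathbf u_1+\alpha\mathbf u_2)$. In the same way, relay 2 decodes $\mathbf u_1+\mathbf u_2$ and sends $\varphi'(\mathbf u_1+\mathbf u_2)$.

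*4) Decoding at the destinations.* By (2), destination $i$ receives $\varphi'(\mathbf u_i)$. It recovers $\mathbf u_i$ using $\mathbf s_i$. The total error probability is at most $4/n$.

Given $(\mathbf H,\mathbf s_1,\mathbf s_2)$, the vectors $\mathbf u_i$ are independent and uniform on their syndrome classes. With probability at least $1/2$, both classes have at least $|\mathcal E|^{an}/(4\Omega)$ elements. Fix such a triple with conditional error at most $8/n$, and use the two classes as message sets. Letting $n\to\infty$ and then $\tau\to\infty$ gives each user the rate $\log|\mathcal M|-ah(P)$. This proves (4). ∎

### B. Proof of Theorem 1: Converse

For an integer $t\ge1$, a matrix over $\mathbb Z[x]$ has *size at most $t$* if its entries have degree at most $t$ and their $\ell^1$ norms sum to at most $2^t$. For a square matrix $A$, put $\nu_A(\lambda)=\dim\ker A(\lambda)$. The next two lemmas are proved in Sections IV and V.

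**Lemma 4.** Every $N\times N$ matrix $A$ of size at most $t$ satisfies $|\langle w,\nu_A\rangle|\le321\,Nt\,\Delta$.

**Lemma 5.** Let $p$ exceed a suitable absolute constant. Put $t=\lceil\sqrt L\rceil$, and let $P$ be given by Lemma 2 with $k=\lceil L\rceil^3$. For every $S\subset\mathbb K$ with $|S|\le L+1$, there is an $N\times N$ matrix $A$ of size $O(t)$ such that $N\lesssim k/t$ and $\nu_A=2e_P$ on $S$.

Lemma 4 with $N=1$ gives $\sigma_0\lesssim\Delta$. By Lemma 3, it remains to prove $\Theta\lesssim\Delta$.

Let $S$ be a finite invariant set on which $w$ has constant sign. Apply Lemma 4 to the lift of $\prod_{\lambda\in S}(x-\lambda)$ with coefficients in $[0,p)$. Treating the two signs separately, we get an absolute constant $K$ such that
$$\langle|w|,1_S\rangle\le K(|S|+L)\Delta\quad\text{for all finite invariant }S.\tag{6}$$
Taking one orbit gives $\|w\|_\infty\le2K\Delta$, and hence $\Theta\le2KL\Delta$. This settles bounded $p$ and the case $\Delta=0$.

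Now let $p$ be large and put $S=\{|w|>2K\Delta/L\}$. By (6), $|S|\le L$. For admissible $\mu$, the points outside $S$ contribute at most $2K\Delta$ to $\langle|w|,\mu\rangle$. The two signs of $w$ are handled alike, so we may assume that $\mu$ is supported on $S\cap\{w>0\}$.

Apply Lemma 2 with $k=\lceil L\rceil^3$ and $S'=(S\cap\{w<0\})\cup\{1\}$. Then apply Lemma 5 to the set $S\cup\{1\}$. The matrix $A(1)$ is invertible over $\mathbb K$, so $\det A$ is nonzero modulo $p$, and
$$\sum_\lambda\nu_A(\lambda)\le\deg\det A\lesssim k.$$
The points outside $S$ therefore contribute $O(k\Delta)$ to $\langle w,\nu_A\rangle$. The points of $S$ contribute at least $2\langle w,\lfloor k\mu\rfloor\rangle$. By Lemma 4 and (6),
$$k\langle w,\mu\rangle\le\langle w,\lfloor k\mu\rfloor\rangle+\langle|w|,1_S\rangle\lesssim k\Delta.$$
Thus $\Theta\lesssim\Delta$. ∎

## IV. Rank Tests for Arbitrary Codes

For independent random variables in a finite abelian group we use $H(X+Y)\ge H(X)$ and
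$$H(X+Y+Z)-H(X+Y)\le H(X+Z)-H(X).\tag{7}$$
We also use the triangle inequality for the Ruzsa distance $d(X;Y)=H(X-Y)-\frac12H(X)-\frac12H(Y)$, computed with independent copies [15, Appendix A].

Let $T$ be an automorphism of the group. With independent copies $X_1,X_2,X_3$ of $X$, put
$$\mathcal LX=X_1-X_2-TX_3,\qquad\partial(X)=H(\mathcal LX)-H(X).$$

**Lemma 6.** Let $A$ be an $N\times N$ matrix of size at most $t$. Let $\mathbf U,\mathbf U'$ be independent vectors, each made of $N$ independent copies of $U$. Then
$$H(\mathbf U'+A(T)\mathbf U)\le NH(U)+20Nt\,\partial(U).$$

*Proof.* Put $\epsilon=\partial(U)$ and $\ell=3t+1$. For finite-valued side information $W$, take independent copies of the pair $(X,W)$ and define
$$\partial(X|W)=H(\mathcal LX|W_1,W_2,W_3)-H(X|W)\ge0,\qquad\Phi(X|W)=\ell\,\partial(X|W)-H(X|W).$$
For independent pairs $(X,W)$ and $(Y,V)$ we have
$$\Phi(X+Y|W,V)+\Phi(X|X+Y,W,V)\le\Phi(X|W)+\Phi(Y|V).\tag{8}$$
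Indeed, the entropy terms without $\mathcal L$ agree by the chain rule. For the other terms, given all side information,
$$H(\mathcal LX)+H(\mathcal LY)=H(\mathcal LX+\mathcal LY)+H(\mathcal LX\,|\,\mathcal LX+\mathcal LY).$$
The last entropy can only decrease when we condition on all three sums $X_i+Y_i$.

*Choosing side information.* Choose $W$ such that $\Phi(U|W)$ is at most $\Phi(U)$ and is within $\delta$ of its infimum over all side information. We suppress errors bounded by $\delta$ times a function of $N$ and $t$, and let $\delta\to0$ at the end. The choice gives
$$\ell\,\partial(U|W)+I(U;W)\le\ell\epsilon.\tag{9}$$
Every copy of $U$ now carries its own copy of $W$. We write $\hat H$ and $\hat I$ for quantities conditioned on all of these.

Apply (8) with $X=\pm T^jU$. The functional $\Phi$ is invariant under $\pm T^j$, so the second term on the left is at least the infimum. Hence adding an independent copy of $\pm T^jU$ to a variable does not increase $\Phi$. In particular, $\mathcal L^jU$ has $\Phi$ at most $\Phi(U|W)$.

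For $g_j=\hat H(\mathcal L^jU)-\hat H(U)$, this and (9) give $\ell(g_{j+1}-g_j)\le g_j+\ell\epsilon$. Therefore
$$g_\ell\le\bigl((1+1/\ell)^\ell-1\bigr)\ell\epsilon\le2\ell\epsilon.$$
Among the independent summands of $\mathcal L^\ell U$, each coefficient $\pm T^j$ with $j\le t$ occurs at least $4^t$ times, and the coefficient 1 occurs at least $8^t$ times. Every subsum has conditional entropy at most $\hat H(U)+2\ell\epsilon$.

*Applying the matrix.* Expand $A(T)\mathbf U$ into at most $2^t$ terms $\pm T^jU_i$, each placed in one coordinate. In the $a$th term, replace $U_i$ by $U_i+Z_a$, where $Z_a$ is a sum of $2^t$ new copies of $U$. After adding $\mathbf U'$, the result is $\mathbf Z+A(T)\mathbf U$ with $\mathbf Z$ independent of $\mathbf U$. Each coordinate of $\mathbf Z$ is distributed as a subsum of $\mathcal L^\ell U$, so
$$\hat H(\mathbf Z)\le N(\hat H(U)+2\ell\epsilon).$$

Let $\eta_j$ be the conditional entropy of a sum of $j$ copies of $U$. It is concave in $j$ by (7). Data processing and the independence of the $Z_a$ give
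$$\hat H(\mathbf Z+A(T)\mathbf U)-\hat H(\mathbf Z)=\hat I(\mathbf U;\mathbf Z+A(T)\mathbf U)\le2^t(\eta_{2^t+1}-\eta_{2^t})\le\eta_{2^t+1}-\eta_1\le2\ell\epsilon.$$
Deleting the $Z_a$ does not increase the entropy, so $\hat H(\mathbf U'+A(T)\mathbf U)\le N\hat H(U)+4N\ell\epsilon$. Removing the conditioning costs at most $2NI(U;W)$. By (9), the total is at most $NH(U)+5N\ell\epsilon$, and $\ell\le4t$. ∎

*Proof of Lemma 4.* Take reliable codes of length $n\to\infty$ and sum-rate $2mL-\delta$. We may fix any randomness in them. On $\mathcal M^n\oplus\mathcal M'^n$, let $T=(\Gamma,\Gamma')$ and
$$U_1=(X_1,Y_3),\qquad U_2=(X_2,Y_4).$$
By (2), $U_1+TU_2=(Y_1,X_3)$ and $U_1+U_2=(Y_2,X_4)$. Each relay sends a function of what it receives, and Fano's inequality applies at the destinations. So these four variables have entropy at most $E$, for some $E=nmL+o(n)$. Also
$$\epsilon:=2E-H(U_1,U_2)\le n\delta+o(n).$$

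Given $V=(U_1,U_2)$, independently draw $\tilde U_1$ from the law of $U_1$ given $U_2$, and $\tilde U_2$ from the law of $U_2$ given $U_1$. Then $H(\tilde U_i|V)\ge E-\epsilon$, and $H(V,\tilde U_1,\tilde U_2)\ge4E-3\epsilon$.

Let $B\in\{1,T\}$. The sum $\tilde U_1+B\tilde U_2$ is a function of $(\tilde U_1,\tilde U_2)$, which has entropy at most $2E$. It is also a function of
$$(\tilde U_1+BU_2,\ \ U_1+BU_2,\ \ U_1+B\tilde U_2),$$
which has entropy at most $3E$. This pair and this triple together determine $(V,\tilde U_1,\tilde U_2)$. By submodularity, $H(\tilde U_1+B\tilde U_2)\le E+3\epsilon$.

Now condition on the value of $V$, write $U=(X,Y)$ for $\tilde U_1$ under this conditioning, and let $\mathbb E$ average over $V$. We have $\mathbb E\,d(U;-B\tilde U_2)\le4\epsilon$. The triangle inequality gives $\mathbb E\,d(U;BU)\le8\epsilon$, and (7) gives
$$\mathbb E\,\partial(U)\le16\epsilon.$$
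Since $(X_1,X_2)$ determines $U_1$, we also have
$$\mathbb E\,I(X;Y)\ge H(U_1|U_2)-H(X_1|Y_3)\ge E-\epsilon-o(n).$$

In Lemma 6, write $\mathbf U=(\mathbf X,\mathbf Y)$. Conditioning on $A(\Gamma)\mathbf X$ gives
$$\begin{aligned}H(\mathbf U'+A(T)\mathbf U)&\ge NH(X)+H\bigl(A(\Gamma')\mathbf Y\,\big|\,A(\Gamma)\mathbf X\bigr)\\&\ge NH(X)+NH(Y)-nL\dim\ker A(\Gamma')-nL\operatorname{rank}A(\Gamma).\end{aligned}$$
Here $A(\Gamma)$ and $A(\Gamma')$ are $Nm\times Nm$ matrices over $\mathbb F_p$. By diagonalizability,
$$L\bigl(\dim\ker A(\Gamma)-\dim\ker A(\Gamma')\bigr)=\langle w,\nu_A\rangle.$$
Lemma 6 therefore yields
$$n\langle w,\nu_A\rangle\le N\bigl(nmL-I(X;Y)\bigr)+20Nt\,\partial(U).$$
Exchanging $X$ and $Y$ gives the same bound for $-w$. Average over $V$, divide by $n$, and let $n\to\infty$ and $\delta\downarrow\Delta$. ∎

## V. From Multiplicities to Rank Tests

We prove Lemma 5. Put $d=2D\asymp L^3$, and recall that $t=\lceil\sqrt L\rceil$ and that $p$ is large. We first realize the multiplicities by a $d\times d$ integer matrix. We then reduce the dimension to $O(d/t)$ by allowing polynomial entries.

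### A. An integer matrix with the right eigenspaces

We use Seysen's theorem [18]: every Euclidean lattice of rank $d\ge2$ has a basis $(b_i)$, with dual basis $(b_i^*)$, such that $\|b_i\|\|b_i^*\|\le2^{O(\log^2d)}$ for all $i$. The lattice is chosen by averaging, as in [19].

Let $\alpha$ be a root of $P$. Let $\mathcal O$ be the ring of integers of $\mathbb Q(\alpha)$, and let $\mathcal O^*$ be its trace dual. In the Euclidean norm given by the complex embeddings, multiplication by $\alpha$ has operator norm at most 4.

Since $P$ is irreducible modulo a prime, Chebotarev's theorem gives arbitrarily large inert primes $l\ne p$. Let $\Lambda\subset\mathcal O^2$ be the preimage of a uniformly random line in $(\mathcal O/l)^2$. The trace dual $\Lambda^*$ is isometric to the Euclidean dual, and $l\Lambda^*$ is the preimage of a uniformly random line in $(\mathcal O^*/l\mathcal O^*)^2$.

Both $\Lambda$ and $l\Lambda^*$ have index $l^D$ in a fixed lattice. Each contains a given vector of that lattice not divisible by $l$ with probability $1/(l^D+1)$. For each of them, consider the ball of radius $\frac14\det^{1/d}$. Its radius is proportional to $\sqrt l$, so for large $l$ it contains no nonzero vector divisible by $l$. The expected number of nonzero lattice points in it is at most $2^{-d}+o(1)$ as $l\to\infty$.

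So for some $\Lambda$, the minimum distances of $\Lambda$ and $\Lambda^*$ have product at least $1/16$. A Seysen basis of this lattice satisfies
$$\|b_i\|\|b_j^*\|=\frac{\|b_i\|\|b_i^*\|\cdot\|b_j\|\|b_j^*\|}{\|b_i^*\|\|b_j\|}\le2^{O(\log^2d)}\quad\text{for all }i,j.$$
Let $C\in\mathbb Z^{d\times d}$ represent $\alpha$ in this basis. We have $\log^2d=o(t)$ and $\Lambda/p\Lambda\cong(\mathcal O/p)^2$. With (5), this gives
$$\|C^j\|_{\infty\to\infty}\le2^{2j+t},\qquad\dim_{\mathbb K}\ker(C-\lambda)=2e_P(\lambda).\tag{10}$$
Let $x$ act on $\mathbb Z^d$ as $C$. Every nonzero polynomial of degree less than $D$ then acts injectively.

### B. A short list of generators

Let $\mathcal P_s$ be the set of integer polynomials of degree at most $s$ and $\ell^1$ norm at most $2^s$. Then
$$\mathcal P_s\mathcal P_{s'}\subset\mathcal P_{s+s'},\qquad\mathcal P_s\pm\mathcal P_s\subset\mathcal P_{s+1},\qquad\log|\mathcal P_s|\gtrsim(s+1)^2.$$
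Put $R=2^{t+2}$. Let $\mathcal B_0$ and $\mathcal B$ be the sets of integer points in $[-R,R]^d$ and $[-R^2,R^2]^d$. A vector $v$ is *$\lambda$-spanned at level $s$* by $g_1,\dots,g_N$ if
$$Q_0v=\sum_iQ_ig_i\quad\text{with }Q_0,\dots,Q_N\in\mathcal P_s\text{ and }Q_0(\lambda)\ne0.\tag{11}$$

**Lemma 7.** There is an absolute constant $K_1\ge1$ with the following property. For any $\lambda\in\mathbb K$ and any list of at most $d$ vectors in $\mathcal B$, all but at most $K_1d/t$ entries are $\lambda$-spanned at level $3t+1$ by the other entries.

*Proof.* Let $\mathcal I$ index the exceptions. Put $\Sigma_s=\sum_i\mathcal P_sg_i$ and $f(s)=\log|\mathcal P_s(\lambda)|$. By (10), $\log|\Sigma_{3t}|\lesssim dt$. A sum $\sum Q_ig_i$ with all $Q_i\in\mathcal P_{3t}$ determines $Q_i(\lambda)$ for every $i\in\mathcal I$.

Let $b\ge1$ be least such that some nonzero $F\in\mathcal P_b$ vanishes at $\lambda$. If $b\ge t$, evaluation at $\lambda$ is injective on $\mathcal P_{t-2}$. Then $f(t)\gtrsim t^2$, and $|\mathcal I|f(t)\le\log|\Sigma_t|$ proves the claim.

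Suppose that $b<t$. Choose representatives in $\mathcal P_t$ for the values in $\mathcal P_t(\lambda)$. For $t\le s\le3t-b-1$, consider the vectors
$$Fy+\sum_{i\in\mathcal I}Q_ig_i\in\Sigma_{s+b+1},$$
where $y\in\Sigma_s$ and each $Q_i$ is a representative. Such a vector determines the values $Q_i(\lambda)$, hence the $Q_i$, and hence $y$. So
$$\log|\Sigma_{s+b+1}|\ge\log|\Sigma_s|+|\mathcal I|f(t).$$
This can be iterated at least $t/(b+1)$ times, giving $|\mathcal I|f(t)\lesssim db$. It remains to show that $f(t)\gtrsim bt$.

Minimality of $b$ gives $f(b)\gtrsim b^2$. We increase the scale by the ratio-set argument of [20]. Suppose that $f(s)<L/4$. There are fewer than $p$ ratios $(y_1-y_2)/(y_3-y_4)$ with $y_i\in\mathcal P_s(\lambda)$ and $y_3\ne y_4$. So there is such a ratio $\xi$ for which $\xi+1$ is not one. The map $(y,y')\mapsto y+(\xi+1)y'$ is then injective on $\mathcal P_s(\lambda)^2$. Multiplying by the denominator of $\xi$ gives $f(2s+3)\ge2f(s)$.

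Iterating from $s=b$ yields $f(t)\gtrsim\min(L,bt)\gtrsim bt$. ∎

Put $N_1=\lceil20K_1d/t\rceil$, so that $(L+1)^2\le N_1<d$. Call a list *$\lambda$-good* if it $\lambda$-spans at least $9/10$ of $\mathcal B$ at level $3t+1$.

Draw $N_1+1$ independent uniform vectors from $\mathcal B$. By Lemma 7 and symmetry, the last is not spanned by the others with probability at most $1/20$. By Markov's inequality, a random list of length $N_1$ is $\lambda$-good with probability at least $1/2$.

We need one list for all $\lambda\in S$. Consider the Hamming distance from a random list to the set of $\lambda$-good lists. Its variance is at most $N_1/2$ by the Efron–Stein inequality. It vanishes with probability at least $1/2$, so its mean is at most $\sqrt{N_1}$. For some list, the distances therefore sum over $\lambda\in S$ to at most $(L+1)\sqrt{N_1}\le N_1$.

Append all the replacement entries to that list. We obtain $g_1,\dots,g_N\in\mathcal B$, with $N\le2N_1\lesssim k/t$, which is $\lambda$-good for every $\lambda\in S$.

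For $v\in\mathcal B_0$ we have $|\mathcal B\cup(\mathcal B+v)|\le(1+d/R)|\mathcal B|\le1.1|\mathcal B|$. Hence $v$ is a difference of two spanned vectors. So every $v\in\mathcal B_0$ is $\lambda$-spanned at level $6t+3$.

### C. The matrix of relations

Let $\mathcal R$ be the set of rows $(Q_i)\in\mathcal P_{32t}^N$ with $\sum Q_ig_i=0$. Fix $\lambda\in S$, and let $\mathcal N\subset\mathbb K^N$ be the common kernel of these rows evaluated at $\lambda$. We claim that $\dim\mathcal N=2e_P(\lambda)$.

By (10), the additive maps $\psi:\mathbb Z^d\to\mathbb K$ with $\psi(Cv)=\lambda\psi(v)$ form a space of dimension $2e_P(\lambda)$. The map $\psi\mapsto(\psi(g_i))_i$ sends this space into $\mathcal N$. It is injective because the unit vectors $\delta_j$ are $\lambda$-spanned.

To prove surjectivity, let $c\in\mathcal N$. For each $v\in\mathcal B_0$, fix an identity (11) at level $6t+3$, and define
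$$\psi(v)=Q_0(\lambda)^{-1}\sum_iQ_i(\lambda)c_i.$$
Consider any linear identity with at most three terms, with vectors from $\mathcal B_0$ or from the list, and with coefficients in $\mathcal P_{t+2}$. Clearing denominators turns it into a row of $\mathcal R$, since $3(6t+3)+(t+2)+2\le32t$. So the values $\psi(v)$ and $c_i$ satisfy the same identity at $x=\lambda$. We use three cases.

- The identities expressing $v+\delta_j$ as the sum of $v$ and $\delta_j$, within $\mathcal B_0$, show that $\psi$ extends to an additive map on $\mathbb Z^d$.
- We have $C\delta_j\in\mathcal B_0$ by (10). The identities $C\delta_j=x\cdot\delta_j$ give $\psi(Cv)=\lambda\psi(v)$.
- Each $g_i$ equals $Rv+v'$ with $v,v'\in\mathcal B_0$. This gives $\psi(g_i)=c_i$.

The claim follows.

For each $\lambda\in S$, choose at most $N$ rows of $\mathcal R$ that span its row space at $\lambda$. Stack all these rows into a matrix $A_1$. Let $\Xi$ be a matrix of indeterminates with $N$ rows. For each $\lambda$, some minor of $\Xi A_1(\lambda)$ of order $\operatorname{rank}A_1(\lambda)$ is a nonzero polynomial, of degree at most one in each indeterminate. Since $|S|<p$, the product of these minors is nonzero at some integer matrix $\Xi$ with entries in $\{0,\dots,|S|\}$.

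Then $A=\Xi A_1$ is an $N\times N$ matrix with $\nu_A=2e_P$ on $S$. Its size is $32t+O(\log(NL))=O(t)$. This proves Lemma 5 and completes the proof of Theorem 1. ∎
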